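# The Price of Fuzziness in Private Counting of Smooth Ranges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximate range counting allows points near the boundary of a range to be counted or ignored. Huang and Yi showed that under differential privacy this reduces the error to logarithmic, with a constant that is polynomial in the inverse of the fuzziness $\alpha$. We determine this polynomial for ranges with smooth boundary. In every dimension $d\ge3$, the optimal error for answering all ranges of bounded curvature simultaneously is $\alpha^{-5(d-1)/8}/\varepsilon$, up to logarithmic factors. A noisy quadtree gives the exponent $3(d-1)/4$. We also find the optimal exponent for boundaries with Hölder continuous normals, and show that it is $5/4$ for fat convex ranges in three dimensions. Our mechanism uses the fact that a range with many points near its boundary is easy to answer, while a point set can stay away from many boundaries only in limited ways.

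## 1 Introduction

Let $P$ be a multiset of $n$ points from $[u]^d$, where $d\ge2$ is a constant. In private range counting, we publish a differentially private (DP) synopsis of $P$ from which $|P\cap Q|$ can be estimated for each $Q$ in a range space. In the *approximate* version, a range $Q$ of diameter $w$ comes with an inner and an outer range,
$$Q^-_\alpha=\{f_Q\le-\alpha w\},\qquad Q^+_\alpha=\{f_Q\le\alpha w\},$$
where $f_Q$ is the signed distance to $\partial Q$, negative inside $Q$. We say that a synopsis has *error* $\kappa$ if its answers $a(Q)$ satisfy
$$|P\cap Q_\alpha^-|-\kappa\le a(Q)\le|P\cap Q_\alpha^+|+\kappa \tag{1}$$
for all $Q$ in the range space simultaneously. This guarantee covers ranges that are drawn after looking at the synopsis.

Fuzziness helps in two ways. First, it lets a space decomposition stop at cells of size $\alpha w$. Second, each data point in $Q^+_\alpha\setminus Q^-_\alpha$ widens the interval of valid answers. The known bounds in constant dimensions use only the first effect. We ask whether the second improves the worst-case error, and what the optimal dependence on $\alpha$ is.

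### 1.1 Previous work

Without fuzziness, even halfspaces require an error polynomial in $n$ [16]. Huang and Yi [15] brought the model of Arya and Mount [3] to differential privacy. Their noisy quadtree answers any single range with error $O(\varepsilon^{-1}\alpha^{-d/2}\log u)$. Their private BBD-tree replaces $\log u$ by $\log\log u$, at the cost of a factor $\alpha^{-d}$ and terms polylogarithmic in $n/\delta$. Their lower bounds are for constant $\alpha$. Later work has treated balls in high dimensions [2, 4]. Queries given by smooth *functions* have also been studied [8], but they have no counterpart of the slack in (1).

Standard arguments give the following baseline. A range with $C^\gamma$ boundary uses $O(\alpha^{-(d-1)})$ quadtree cells. At precision $\alpha$, there are $\exp(O(\alpha^{-(d-1)/\gamma}))$ such ranges of a given size and location [11]. A union bound therefore gives the quadtree an error exponent of $(d-1)(\gamma+1)/(2\gamma)$. In the other direction, a reconstruction attack [9] on a shattered set gives the exponent $(d-1)/\gamma$. For $\gamma=2$ these exponents are $3(d-1)/4$ and $(d-1)/2$. We know of no better published bound on either side.

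### 1.2 Our results

We show that neither exponent is tight. For $1<\gamma\le2$, let
$$\theta=\frac{(d-1)(\gamma+3)}{4\gamma}.$$
The table lists exponents of $1/\alpha$ under $(\varepsilon,\delta)$-DP. The range spaces are defined in Section 2.2.

| Ranges | Noisy quadtree | Upper bound (Theorem 3.1) | Lower bound (Theorem 5.1) |
|---|---|---|---|
| $2$-smooth, $d\ge3$ | $3(d-1)/4$ | $5(d-1)/8$ | $5(d-1)/8$ |
| $\gamma$-smooth, $d\ge3$ or $\gamma\le3/2$ | $(d-1)(\gamma+1)/(2\gamma)$ | $\theta$ | $\theta$ |
| fat convex, $d=3$ | $3/2$ | $5/4$ | $5/4$ |
| $2$-smooth or fat convex, $d=2$ | $3/4$ | $9/14$ | $5/8$ |

A single synopsis achieves all the upper bounds, and they do not depend on $n$. In the plane our bounds do not match for $\gamma>3/2$; at $\gamma=2$ the exponents differ by $1/56$. We do not optimize time, space, or logarithmic factors, including those in $u$.

We write a range as a signed sum of pieces, each lying in a plank along the boundary. If the part of the boundary inside a plank is close to many points, the slack in (1) pays for the noise. Every other plank contains a thin, nearly empty surface. We show that such planks have a sparse incidence graph with the occupied cells, and that this graph can be peeled privately.

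Several ingredients come from earlier work. Approximating a boundary by halfspaces in dyadic cubes is the idea of wedgelets [10]. Our sparsity bound adapts the high-low method of Roth [17], Guth, Solomon and Wang [14], and Cohen, Pohoata and Zakharov [7] to curved surfaces in any dimension. It is known that low degeneracy gives a good matrix factorization (see [5]). Our graph, however, depends on the data, and we use the relative-error mechanism of Ghazi et al. [13] to peel it. The lower bound uses many copies of the lattice configuration behind the discrepancy bounds for lines [6] and hyperplanes [1]. Adibelli and Tomon [1] also analyze that configuration by a Fourier transform modulo a prime.

## 2 Preliminaries

We write $k=d-1$. The notation $\tilde O$ hides factors polylogarithmic in $u/(\alpha\beta\delta\varepsilon)$, where $\beta$ is the failure probability.

### 2.1 Differential privacy

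A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(P)\in S]\le e^\varepsilon\Pr[\mathcal M(P')\in S]+\delta$ for every event $S$ and all $P,P'$ that differ by one point. The parameters add up under adaptive composition [12]. We assume $0<\varepsilon\le1$.

**Theorem 2.1** (Gaussian Mechanism [12]). *If one point changes a vector by at most $\Delta$ in Euclidean norm, then the vector can be released under $(\varepsilon,\delta)$-DP by adding independent Gaussian noises of standard deviation $O(\Delta\sqrt{\log(2/\delta)}/\varepsilon)$.*

**Theorem 2.2** (Relative Error [13, Theorem 3.1]). *Let $y$ be a histogram of total weight at most $n_0$ on a finite set $\mathcal X$, let $\mathcal F$ be a family of subsets of $\mathcal X$, and let $0<\zeta<1/2$. There is an $(\varepsilon,\delta)$-DP mechanism whose estimates satisfy, with probability at least $1-\beta$,*
$$|\hat y(F)-y(F)|\le\zeta\,y(F)+\frac1{\zeta\varepsilon}\,\mathrm{polylog}\frac{n_0|\mathcal X||\mathcal F|}{\beta\delta\varepsilon\zeta}\qquad\text{for all }F\in\mathcal F.$$

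In [13], neighboring datasets have equal size. Padding with a dummy element gives the form above.

### 2.2 Smooth and convex ranges

Fix constants $L>2$ and $1<\gamma\le2$. A compact domain $Q$ of diameter $w$ with $C^1$ boundary is *$\gamma$-smooth* if its outer unit normal satisfies
$$|\mathbf n(p)-\mathbf n(p')|\le L\,(|p-p'|/w)^{\gamma-1}\qquad\text{for all }p,p'\in\partial Q.$$
Such a range need not be convex. A convex body is *fat* if it contains a ball of radius $w/L$.

For both kinds of range, $\partial Q$ is covered by $O(1)$ graphs of $O(1)$-Lipschitz functions, and $|\nabla f_Q|=1$ almost everywhere. Hidden constants may depend on $d$, $L$ and $\gamma$.

## 3 Approximate range counting

A range with $w<1$ contains at most one grid point, so a noisy histogram answers it. If $w>\sqrt d\,u/\alpha$, then either $Q$ misses $[u]^d$ or $Q_\alpha^+$ contains it, so we answer with $0$ or a noisy value of $n$. We spend half of the privacy budget on these two cases.

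For any other range, we choose the unit of length to be a power of two such that $13d\le\alpha w<26d$. Only $O(\log(u/\alpha))$ units occur, and we build one structure for each. Let $N$ be the power of two with $26d/\alpha\le N<52d/\alpha$, so that $N/4\le w\le N$. Let $h=1+\log_2N$.

### 3.1 Query procedure

Consider a half-open dyadic cube $B$ with center $z_B$ and side $s\le N$, together with a *precision* $r$, which is a power of two in $[1,s]$. For $s=N$ we use only $r=N$. Put $q=s/r$. The *cells* of $(B,r)$ are the dyadic subcubes of side $r$.

Fix a maximal $(1/q)$-separated set $V_q$ of unit vectors. Let $\Lambda(B,r)$ be the set of affine functions
$$\ell(z)=v\cdot(z-z_B)+b,\qquad v\in V_q,\quad b\in r\mathbb Z,\quad|b|\le8ds.$$
Let $H(\ell)$ be the union of the cells whose centers satisfy $\ell\le0$. The *plank* $T(\ell)$ is the union of the cells whose centers satisfy $|\ell|\le12dr$. It has $O(q^k)$ cells.

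If $s=N$, the only *atom* of $\ell$ is $\mathbf 1_{H(\ell)}$. Otherwise, let $B'$ be the parent cube of $B$. The atoms of $\ell$ are then the functions
$$g=\mathbf 1_{H(\ell)}-\mathbf 1_{H(\ell')\cap B},$$
where $\ell'\in\Lambda(B',r')$ for a precision $r'\in\{2r,4r\}$ of $B'$, and $|\ell-\ell'|\le10dr$ on $B$.

The last condition fixes the gradient of $\ell'$ up to $O(1/q)$ and its offset up to $O(r)$, so $\ell$ has $O(1)$ atoms. Each atom is constant on cells. It vanishes outside $T(\ell)$, because the center of a cell is within $2dr$ of the center of the enclosing cell of side $r'$.

For each atom $g$, the synopsis stores an estimate $\tilde g$ of $g(P)=\sum_{p\in P}g(p)$ and an error bound $e_g$. Both are zero if $B$ contains no point of the universe.

Algorithm 1 decomposes $\{f\le0\}$ into atoms, where $f=f_Q+t$ for a shift $|t|\le21d$. Call $B$ *active* if $|f(z_B)|\le7ds_B$, and define
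$$\mathrm{osc}(B)=\min_{|v|=1}\ \operatorname*{ess\,sup}_{B}|\nabla f-v|.$$

**Algorithm 1** Decompose$(f)$

1. The roots are the dyadic cubes of side $N$ that meet $\{f\le0\}$. They have precision $N$.
2. If a node $B'$ has precision $r'>1$, each active child cube $B$ becomes a node. Its precision is $r_B=r'/4$ if $r'\ge4$ and $\mathrm{osc}(B)\le r'/(2s_B)$. Otherwise $r_B=r'/2$.
3. For each node $B$, choose $\ell_B\in\Lambda(B,r_B)$ with $v$ nearest to a minimizer in $\mathrm{osc}(B)$ and $b$ nearest to $f(z_B)$.
4. Let $g_B=\mathbf 1_{H(\ell_B)}-\mathbf 1_{H(\ell_{B'})\cap B}$, omitting the second term at a root.
5. Return $\sum_B\tilde g_B$ and $\sum_Be_{g_B}$.

To answer $Q$, let $(a_-,e_-)=\text{Decompose}(f_Q+8d)$ and $(a_+,e_+)=\text{Decompose}(f_Q-8d)$. We average an underestimate for the smaller set and an overestimate for the larger one:
$$a(Q)=\tfrac12\big[(a_--e_-)+(a_++e_+)\big]. \tag{2}$$

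Next we measure the slack available to any query that uses $\ell$. Divide $B$ into dyadic *blocks* $J$ of side $q$, and set
$$\sigma(\ell)=\sum_J\ \min_{t\in\mathbb Z,\ |t|\le2dr}\big|\{p\in P\cap J:|\ell(p)-t|\le2d\}\big|. \tag{3}$$

**Lemma 3.1.** *Each $g_B$ is an atom of $\ell_B$, and $\sum_Bg_B=\mathbf 1_H$ for a set $H$ with $\{f<-3d\}\subseteq H\subseteq\{f\le3d\}$. Moreover, $\sigma(\ell_B)\le|P\cap B\cap\{|f|\le4d\}|$.*

*Proof.* All nodes, including the roots, are active. By induction, each node has $\mathrm{osc}(B)\le2/q$, where $q=s_B/r_B$. Hence $f-\ell_B$ is $(3/q)$-Lipschitz on $B$, and $|f-\ell_B|\le2dr_B$ there. Applying this to $B$ and its parent shows that $g_B$ is an atom. It also shows that $H(\ell_B)$ agrees with $\{f\le0\}$ at every point of $B$ where $|f|>3dr_B$.

Outside the roots, the sum is zero and $f>0$. At any other point $z$, the sum telescopes to $\mathbf 1_{H(\ell_B)}(z)$ for the deepest node $B$ containing $z$. Either $r_B=1$, or $z$ lies in an inactive child and so $|f(z)|>3ds_B\ge3dr_B$. The claim about $H$ follows in both cases.

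In a block $J$ with center $z_J$, take $t$ to be the integer nearest to $\ell_B(z_J)-f(z_J)$. The Lipschitz bound gives $|f-(\ell_B-t)|\le2d$ on $J$. So every point counted in (3) for this $t$ has $|f|\le4d$. □

The proof of the next lemma is in the appendix.

**Lemma 3.2.** *Let $\nu(s,r)$ be the number of nodes with side $s$ and precision $r$.*

*(a) If $Q$ is $\gamma$-smooth, then $\nu(s,r)=O((N/s)^k)$, and every node has $s=\Omega(N^{1-1/\gamma}r^{1/\gamma})$.*

*(b) If $Q$ is fat and convex, then $\nu(s,r)=O(N^{k-1}s^{2-k}r^{-1}\log N)$, and every node has $s\le\sqrt{rN}$.*

### 3.2 Planks with little slack

We now show that few planks can contain many points while having small $\sigma(\ell)$. Let $\mu$ be the smallest positive odd integer with $2\mu+3\ge d$. Then $\mu=1$ for $d\le5$, and $\mu\le d/2$ for every $d\ge2$.

**Lemma 3.3.** *Suppose $q\ge r$, and let $X\subseteq P\cap B$ have at most $m$ points in each cell. There are numbers $E_\ell\ge0$, for $\ell\in\Lambda(B,r)$, such that*
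$$|X\cap T(\ell)|\le O(r^\mu\sigma(\ell))+E_\ell,\qquad\sum_\ell E_\ell^2=O(r^{2\mu}s^k\,m|X|\log N).$$

*Proof.* We first construct a test function. Fix a smooth, even, compactly supported $\Phi\ge0$ that is at least $1$ on $[-16d,16d]$. Fix smooth functions $\phi_0,\dots,\phi_\mu$ supported in $(-1,1)$ with $\int t^i\phi_j(t)\,dt=\mathbf 1[i=j]$ for $0\le i,j\le\mu$. Set
$$\psi(t)=\Phi(t/r)-\sum_{j<\mu,\ j\text{ even}}r^{j+1}\Big(\int x^j\Phi(x)\,dx\Big)\phi_j(t).$$
Then $|\psi|=O(r^\mu)$, and $\psi(t)=\Phi(t/r)$ for $|t|\ge1$. The moments of $\psi$ of orders $0,\dots,\mu$ vanish, and $\int|t|^{\mu+1}|\psi|=O(r^{\mu+2})$. Therefore
$$|\hat\psi(\tau)|=O\big(\min\{r(r|\tau|)^{\mu+1},\ r^\mu(1+|\tau|)^{-2}\}\big). \tag{4}$$

For a block $J$, let $X_J=X\cap J$. For a unit vector $v$, let $G_J(v,t)=\sum_{p\in X_J}\psi(v\cdot(p-z_J)-t)$. We claim that
$$\iint G_J(v,t)^2\,dt\,dv=O(r^{2\mu}m|X_J|\log N). \tag{5}$$
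Put $\hat X_J(\xi)=\sum_{p\in X_J}e^{-2\pi i\xi\cdot p}$. By Plancherel's theorem in $t$ and polar coordinates, the left side of (5) equals
$$2\int_{\mathbb R^d}|\hat\psi(|\xi|)|^2\,|\hat X_J(\xi)|^2\,|\xi|^{-k}\,d\xi.$$
Majorizing the ball of radius $\tau$ by a Gaussian gives
$$\int_{|\xi|\le\tau}|\hat X_J|^2=O\Big(\tau^d\sum_{p,p'\in X_J}e^{-\pi\tau^2|p-p'|^2}\Big)=O\Big(\tau^dm|X_J|\big(1+(r\max\{\tau,1/s\})^{-d}\big)\Big).$$
Here we used that each cell holds at most $m$ points and that there are $(s/r)^d$ cells. By (4), the dyadic annulus $\tau/2<|\xi|\le\tau$ contributes $O(m|X_J|)$ times

- $r^{2\mu}\tau(1+\tau)^{-4}$, if $\tau\ge1/r$;
- $r(r\tau)^{2\mu+3-d}\le r$, if $1/s\le\tau<1/r$;
- $r(r\tau)^{2\mu+3}(s/r)^d\le r(s\tau)^d$, if $\tau<1/s$.

Summing over the annuli proves (5).

Now fix $\ell$, with gradient $v$, and a block $J$. Let $t_J$ attain the minimum in (3), and let $\sigma_J$ be that minimum. Define
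$$\Omega_{\ell,J}=\{(v',t'):|v'|=1,\ |v'-v|\le1/q,\ |t'-t_J+\ell(z_J)|\le1\}.$$
For $(v',t')\in\Omega_{\ell,J}$ and $p\in J$, the argument $v'\cdot(p-z_J)-t'$ is within $d$ of $\ell(p)-t_J$. If $|\ell(p)-t_J|>2d$, the argument exceeds $1$ in absolute value, so $p$ contributes a nonnegative amount to $G_J(v',t')$. If also $p\in T(\ell)$, the argument is at most $16dr$ in absolute value, and $p$ contributes at least $1$. At most $\sigma_J$ points remain, and each contributes $O(r^\mu)$ in absolute value. Thus
$$|X_J\cap T(\ell)|\le O(r^\mu\sigma_J)+E_{\ell,J},\qquad\text{where }E_{\ell,J}=\min_{\Omega_{\ell,J}}|G_J|.$$

Each $\Omega_{\ell,J}$ has measure $\Theta(q^{-k})$. For fixed $J$ these sets have bounded overlap, since $(v',t')$ determines $v$ up to $1/q$ and then $b$ up to $O(r)$. So (5) gives
$$\sum_\ell E_{\ell,J}^2=O(q^kr^{2\mu}m|X_J|\log N).$$
Let $E_\ell$ be the sum of $E_{\ell,J}$ over the blocks that meet $T(\ell)$. Since $q\ge r$, there are $O((s/q)^k)=O(r^k)$ such blocks. The lemma follows from Cauchy–Schwarz and $r^kq^k=s^k$. □

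### 3.3 The private synopsis

We run Algorithm 2 independently on every pair $(B,r)$ whose cube meets the universe. It uses an integer noise level $\lambda$ and the parameters
$$\eta=C_0\lambda q^{k/2},\qquad D=C_1r^\mu s^{k/2}\log N,\qquad I=\lceil\log_2(3\lambda N^d)\rceil+2.$$
Here $C_0$ and then $C_1$ are chosen to be large constants depending only on $d$. To *release* a vector means to apply Theorem 2.1, and a tilde marks the result.

**Algorithm 2** Build$(B,r)$

1. Release the cell counts $x_c=|P\cap c|$. If $D\ge q^k$, set $\tilde g=\sum_cg(c)\tilde x_c$ for every atom and stop.
2. Release $(\sigma(\ell))_\ell$. Call $\ell$ *dense* if $\tilde\sigma(\ell)\ge(2h+1)\eta$. For each atom of a dense $\ell$, set $\tilde g=\sum_cg(c)\tilde x_c$.
3. Let $y_c=\min\{x_c,3\lambda\}$. Let $R$ be the set of all cells, and let $\mathcal L$ be the set of all $\ell$ that are not dense.
4. Repeat $I$ times:
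   - (a) Apply Theorem 2.2 to $y$ with $\zeta=D^{-1/2}$. Use the sets $T(\ell)\cap R$ and $\{g=\pm1\}\cap R$, for all $\ell\in\mathcal L$ and their atoms $g$.
   - (b) Remove from $\mathcal L$ each $\ell$ with $\hat y(T(\ell)\cap R)\le2\lambda D$. Record $R_\ell=R$, and for its atoms set $\tilde g_1=\hat y(\{g=1\}\cap R)-\hat y(\{g=-1\}\cap R)$.
   - (c) Remove from $R$ each cell that lies in $T(\ell)$ for at most $D$ of the remaining $\ell\in\mathcal L$.
5. Release the excess counts $x'_c=x_c-y_c$. For each atom of a removed $\ell$, let $\tilde g_2$ be the sum of $g(c)\tilde x'_c$ over the cells $c\in R_\ell$ with $\tilde x_c\ge2\lambda$.
6. Release the vector of sums $g_3=\sum_{c\notin R_\ell}g(c)x_c$, indexed by the atoms of the removed $\ell$.
7. For these atoms set $\tilde g=\tilde g_1+\tilde g_2+\tilde g_3$. For any atoms that remain, set $\tilde g=0$.

We store $e_g=\eta$ for the atoms of dense $\ell$. For all other atoms we store $e_g=C_2\lambda\sqrt{\min\{D,q^k\}}$, where $C_2$ is another large constant.

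**Lemma 3.4.** *For some $\lambda=\tilde O(1/\varepsilon)$, the synopsis is $(\varepsilon,\delta)$-DP, and with probability at least $1-\beta$ every atom $g$ of every $\ell$ satisfies*
$$|\tilde g-g(P)|\le e_g\le C_2\lambda\sqrt{\min\{D,q^k\}}+\frac{\sigma(\ell)}{2h}.$$

*Proof.* We begin with privacy. One point changes each of $x$, $y$ and $x'$ by at most one in one coordinate. It changes each $\sigma(\ell)$ by at most one, and only for the $O(q^k)$ functions $\ell$ with $|\ell(p)|\le2dr+2d$. So step 2 has sensitivity $O(q^{k/2})$.

The sets $R_\ell$ are determined by earlier outputs. If $c\notin R_\ell$, then $\ell$ was still in $\mathcal L$ when $c$ was removed. Hence $c$ appears with a nonzero coefficient in $O(D)$ of the sums in step 6, and that step has sensitivity $O(\sqrt D)$. This bound holds whether or not the earlier estimates were accurate.

One point affects $K=O(Ih^2\log(u/\alpha))$ calls to Theorems 2.1 and 2.2. We give each call the budget $(\varepsilon/2K,\delta/2K)$, and privacy follows by composition.

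There are $\mathrm{poly}(u,1/\alpha,I)$ estimates in total, and the index set of each sum of noises is independent of those noises. Since $I$ grows only logarithmically with $\lambda$, we can choose $\lambda=\tilde O(1/\varepsilon)$ so that the following hold with probability at least $1-\beta$:

- every signed sum of $j\ge1$ noises that the algorithm forms from a release of sensitivity $\Delta$, including each single noise, has absolute value at most $\lambda\Delta\sqrt j$;
- every estimate in step 4(a) has $|\hat y(F)-y(F)|\le y(F)/\sqrt D+\lambda\sqrt D$.

Assume both from now on. The estimates of atoms in steps 1 and 2 have error $O(\lambda q^{k/2})$, and so does $\tilde\sigma(\ell)$. For large $C_0$ these errors are at most $\eta$. A dense $\ell$ therefore has $\sigma(\ell)\ge2h\eta$, which proves the lemma for the atoms handled in these two steps. Every other $\ell$ has
$$\sigma(\ell)\le(2h+2)\eta=O(\lambda s^{k/2}\log N). \tag{6}$$

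Next we show that step 4 empties $\mathcal L$. Since $D\ge16$, step 4(b) removes every $\ell$ with $y(T(\ell)\cap R)\le\lambda D$, and it removes only those with $y(T(\ell)\cap R)\le3\lambda D$. Also $s^{k/2}\le D<q^k$, so $q>r$.

Apply Lemma 3.3 with $m=3\lambda$ to a set $X$ consisting of $y_c$ points from each cell $c\in R$. By (6), its first term is at most $\lambda D/2$ when $C_1$ is large. Thus each $\ell$ that survives step 4(b) has $\lambda D<y(T(\ell)\cap R)\le2E_\ell$. Summing over the survivors, for large $C_1$ we get
$$\sum_{\ell\in\mathcal L}y(T(\ell)\cap R)\le\sum_\ell\frac{4E_\ell^2}{\lambda D}=O\Big(\frac{r^{2\mu}s^k\log N}{D}\Big)y(R)\le\frac D2\,y(R).$$
A cell that survives step 4(c) is counted more than $D$ times on the left. So each round at least halves $y(R)$. Initially $y(R)\le3\lambda N^d$, so it is zero before the last round, which then removes all of $\mathcal L$.

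Finally, consider an atom of a removed $\ell$. Since $y(T(\ell)\cap R_\ell)\le3\lambda D$, the value $\tilde g_1$ is within $O(\lambda\sqrt D)$ of $\sum_{c\in R_\ell}g(c)y_c$.

Every cell with $x'_c>0$ has $\tilde x_c\ge2\lambda$, and every cell with $\tilde x_c\ge2\lambda$ has $y_c\ge\lambda$. So step 5 misses no excess and adds at most $3D$ noises. Hence $\tilde g_2$ is within $O(\lambda\sqrt D)$ of $\sum_{c\in R_\ell}g(c)x'_c$.

The error of $\tilde g_3$ is also $O(\lambda\sqrt D)$, and the three true values add up to $g(P)$. □

**Theorem 3.1.** *For $0<\alpha,\beta,\delta<1$, there is an $(\varepsilon,\delta)$-DP synopsis that, with probability at least $1-\beta$, has the following error on all $\gamma$-smooth ranges:*

1. *$\tilde O(\varepsilon^{-1}\alpha^{-\theta})$, if $d\ge3$ or $\gamma\le3/2$;*
2. *$\tilde O(\varepsilon^{-1}\alpha^{-(3\gamma+3)/(8\gamma-2)})$, if $d=2$ and $\gamma>3/2$.*

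*For $d\in\{2,3\}$, the bound for $\gamma=2$ also holds on all fat convex ranges.*

*Proof.* Assume the conclusion of Lemma 3.4, which does not depend on $Q$. Let $H_\pm$ be the sets given by Lemma 3.1 for the two decompositions in (2). Let $S_\pm$ be the number of points of $P$ with $4d\le\pm f_Q\le12d$. Each point lies in at most $h$ nodes, so Lemmas 3.1 and 3.4 give
$$\big|a_\pm-|P\cap H_\pm|\big|\le e_\pm\le\kappa+S_\pm/2.$$
Here $\kappa$ is the larger, over the two decompositions, of
$$C_2\lambda\sum_{s,r}\nu(s,r)\sqrt{\min\{D,q^k\}}. \tag{7}$$

Both $H_-$ and $H_+$ lie between $\{f_Q\le-13d\}$ and $\{f_Q\le13d\}$, and hence between $Q_\alpha^-$ and $Q_\alpha^+$. The points counted by $S_+$ lie in $Q_\alpha^+\setminus H_-$. Therefore
$$a_--e_-\le|P\cap Q_\alpha^+|-S_+,\qquad a_++e_+\le|P\cap Q_\alpha^+|+2\kappa+S_+.$$
The points counted by $S_-$ lie in $H_+\setminus Q_\alpha^-$. Therefore
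$$a_++e_+\ge|P\cap Q_\alpha^-|+S_-,\qquad a_--e_-\ge|P\cap Q_\alpha^-|-2\kappa-S_-.$$
Averaging each pair gives (1).

It remains to bound each of the at most $h^2$ terms of the sum in (7). For smooth ranges, Lemma 3.2(a) gives
$$\nu(s,r)\sqrt D=\tilde O(N^ks^{-3k/4}r^{\mu/2})=\tilde O\big(N^\theta\,r^{\mu/2-3k/(4\gamma)}\big). \tag{8}$$
If $d\ge3$, then $\mu\le d/2\le3k/4$, so the exponent of $r$ is not positive. The same holds if $d=2$ and $\gamma\le3/2$. This proves the first bound.

For $d=2$ and $\gamma>3/2$, let $r_0=N^{(\gamma-1)/(4\gamma-1)}$, so that $N^{1-1/\gamma}r_0^{1/\gamma}=r_0^4$. If $r\le r_0$, then (8) is $\tilde O(Nr_0^{-5/2})$. If $r>r_0$, then $s=\Omega(r_0^4)$ and
$$\nu(s,r)\sqrt q=O(N/\sqrt{sr})=O(Nr_0^{-5/2}).$$
Since $Nr_0^{-5/2}=N^{(3\gamma+3)/(8\gamma-2)}$, the second bound follows.

For fat convex ranges with $k\le2$, the bound in Lemma 3.2(b) is nondecreasing in $s$, and so are $D$ and $q$. We may therefore substitute $s=\sqrt{rN}$. The bound on $\nu$ becomes $\tilde O((N/s)^k)$, and the calculation for $\gamma=2$ applies. □

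## 4 An application: synthetic data

Because the guarantee holds for all ranges at once, the synopsis can be turned into a point set.

**Corollary 4.1.** *There is an $(\varepsilon,\delta)$-DP mechanism that outputs a multiset $\hat P$ in $[u]^d$ such that the answers $a(Q)=|\hat P\cap Q|$ satisfy the bounds of Theorem 3.1.*

*Proof.* Build the synopsis with fuzziness $\alpha/2$. Evaluate (2) with $f_Q-13d$ in place of $f_Q$, and again with $f_Q+13d$. The proof of Theorem 3.1 shows that the resulting answers satisfy, for all $Q$,
$$|P\cap Q|-\kappa\le a^{\rm out}(Q)\le|P\cap Q^+_\alpha|+\kappa,\qquad|P\cap Q^-_\alpha|-\kappa\le a^{\rm in}(Q)\le|P\cap Q|+\kappa.$$
Output the first multiset $\hat P$, in a fixed order, that satisfies all these inequalities in place of $P$. If there is none, output the empty set. This is post-processing. When the synopsis is accurate, $P$ is a candidate, so $a^{\rm in}(Q)-\kappa\le|\hat P\cap Q|\le a^{\rm out}(Q)+\kappa$. The error is therefore at most $2\kappa$. □

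## 5 Lower bounds

The exponent $\theta$ cannot be improved, even for small perturbations of a single ball.

For $\gamma=2$, we divide a neighborhood of part of a sphere into about $\alpha^{-k/2}$ columns and place a lattice in each. A boundary can run between two consecutive lattice layers without coming near any point. Between columns, it has enough room to move up or down by one layer. The count of one layer in one column must typically be wrong by about $\alpha^{-k/8}/\varepsilon$. A range can select all the columns in which this error has the same sign, for a total of $\alpha^{-5k/8}/\varepsilon$. The proof is in the appendix.

**Theorem 5.1.** *Let $d\ge2$ and $0\le\delta\le\varepsilon/10$. Let $\alpha$ be sufficiently small and $u\ge1/\alpha$. Any $(\varepsilon,\delta)$-DP synopsis that, for every $P$, has error $\kappa$ on all $\gamma$-smooth ranges with probability at least $2/3$ must have $\kappa=\Omega(\varepsilon^{-1}\alpha^{-\theta})$. For $\gamma=2$, this holds even if the ranges are also fat and convex.*

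## References

[1] A. Adibelli and I. Tomon. Discrepancy of geometric incidences. arXiv:2608.28354, 2026.

[2] A. Andoni, P. Indyk, S. Mahabadi, and S. Narayanan. Differentially private approximate near neighbor counting in high dimensions. In *NeurIPS*, 2023.

[3] S. Arya and D. M. Mount. Approximate range searching. In *SoCG*, 1995.

[4] M. Aumüller, F. Boninsegna, and F. Silvestri. Differentially private high-dimensional approximate range counting, revisited. In *FORC*, 2025.

[5] I. Balla, L. Hambardzumyan, and I. Tomon. Factorization norm and Zarankiewicz problems. Preprint, 2025.

[6] B. Chazelle and A. Lvov. A trace bound for the hereditary discrepancy. *Discrete & Computational Geometry*, 26, 2001.

[7] A. Cohen, C. Pohoata, and D. Zakharov. Lower bounds for incidences. arXiv:2409.07658, 2024.

[8] R. Ding, Y. He, and Y. Zhu. Minimax optimal differentially private synthetic data for smooth queries. In *COLT*, 2026.

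[9] I. Dinur and K. Nissim. Revealing information while preserving privacy. In *PODS*, 2003.

[10] D. L. Donoho. Wedgelets: nearly minimax estimation of edges. *Annals of Statistics*, 27, 1999.

[11] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

[12] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9, 2014.

[13] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, and S. Sachdeva. PREM: Privately answering statistical queries with relative error. In *COLT*, 2025. arXiv:2502.14809.

[14] L. Guth, N. Solomon, and H. Wang. Incidence estimates for well spaced tubes. *Geometric and Functional Analysis*, 29, 2019.

[15] Z. Huang and K. Yi. Approximate range counting under differential privacy. In *SoCG*, pages 45:1–45:14, 2021.

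[16] S. Muthukrishnan and A. Nikolov. Optimal private halfspace counting via discrepancy. In *STOC*, 2012.

[17] K. F. Roth. On a problem of Heilbronn, II. *Proceedings of the London Mathematical Society*, 25, 1972.

## A Proof of Lemma 3.2

*Proof.* An active cube of side $s$ lies within $O(s)$ of $\partial Q$. Since $\partial Q$ is covered by $O(1)$ Lipschitz graphs, a node of side $s'$ contains $O((s'/s)^k)$ nodes of side $s$. There are $O(1)$ roots, so $\nu(s,r)=O((N/s)^k)$. The precision falls by a factor of at most $4$ per level, so $r\ge s^2/N$.

A node of precision $1$ has a parent of precision $2$ or $4$. It therefore suffices to prove the other two claims for $r\ge2$.

Call a node $A$ *tight* if it is a root or $r_A<s_A\,\mathrm{osc}(A)$. A node of precision at least $2$ that received half of its parent's precision is tight. Hence every node $B$ with $r_B\ge2$ has a tight ancestor $A$, possibly $B$ itself, with
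$$r_B=r_A(s_B/s_A)^2. \tag{9}$$

(a) For almost every $z\in A$, the gradient $\nabla f(z)$ is the outer normal at the boundary point nearest to $z$. These boundary points are within $O(s_A)$ of each other, so $\mathrm{osc}(A)=O((s_A/N)^{\gamma-1})$. Thus $r_A=O(N(s_A/N)^\gamma)$ for tight $A$. By (9) and $\gamma\le2$, we get $r_B=O(N(s_B/N)^\gamma)$, which is the claim.

(b) We claim that the precisions of the tight nodes of side $s'$ add up to $O(N^{k-1}s'^{\,2-k})$. This is immediate when $s'=\Omega(N)$, so assume that $s'/N$ is small.

The function $f$ is convex, so its Laplacian $\Delta f$ is a nonnegative measure. Subtract from $f$ a supporting affine function at $z_A$, obtaining a convex function $F\ge0$. Let $M(\rho)$ be the mean of $F$ on the sphere of radius $\rho$ about $z_A$.

By convexity, $s'\,\mathrm{osc}(A)$ is at most a constant times the maximum of $F$ within distance $ds'$ of $z_A$. As $F$ is nonnegative and subharmonic, this maximum is $O(M(2ds'))$. The function $M$ is convex with $M(0)=0$, so $M(\rho)\le\rho M'(\rho)$. The divergence theorem now gives
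$$s'\,\mathrm{osc}(A)=O\big(s'^{\,1-k}\,\Delta f(\{|z-z_A|\le2ds'\})\big).$$

These balls have bounded overlap and lie in $\{|f_Q|\le t\}$ for some $t=O(s')$. Let $\chi$ equal $1$ on $[-t,t]$, vanish outside $[-2t,2t]$, and be linear in between. Integration by parts and the coarea formula give
$$\Delta f(\{|f_Q|\le t\})\le\int\chi(f_Q)\,d\Delta f=\frac1t\int_t^{2t}\big(\mathrm{area}\{f_Q=\tau\}-\mathrm{area}\{f_Q=-\tau\}\big)\,d\tau.$$
Place the origin at the center of a ball of radius $w/L$ in $Q$. Then
$$(1-\tau L/w)Q\subseteq\{f_Q\le-\tau\}\subseteq\{f_Q\le\tau\}\subseteq(1+\tau L/w)Q.$$
Surface area is monotone on convex bodies, so the integrand is $O(s'N^{k-1})$. This proves the claim.

Finally, summing (9) over the nodes of side $s$ and precision $r$, with $s'$ ranging over powers of two, gives
$$r\,\nu(s,r)=O\Big(\sum_{s\le s'\le N}N^{k-1}s'^{\,2-k}\,(s/s')^2\,(s'/s)^k\Big)=O(N^{k-1}s^{2-k}\log N).\qquad□$$

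## B Proof of Theorem 5.1

*Proof.* Let $K$ be a large integer constant and $m$ a large integer. Put $M=Km$ and $G=\lfloor m^{2/(\gamma-1)}\rfloor$. Choose a prime $Y$ with $2kMmG<Y\le4kMmG$.

For $j\in\{0,\dots,G-1\}^k$, define the *column* $I_j=2mj+[m]^k$. Let
$$U=\Big\{(x,y)\in\mathbb Z^k\times\mathbb Z:x\in\bigcup_jI_j,\ 0\le y<Y\Big\},\qquad n_0=|U|=G^km^kY.$$
Take $a\in\{-M,\dots,M\}^k$, an integer $b$ with $|b|\le2Y$, and a set $S$ of columns. Let $U_{a,b,S}$ consist of the points with $y<a\cdot x+b$, together with the points with $y=a\cdot x+b$ whose column is in $S$.

**Lemma B.1.** *There is a constant $c_0>0$ such that, if $Y\le c_0/\alpha$, then $U$ can be embedded in $[u]^d$ with the following property. For each $(a,b,S)$ there is a $\gamma$-smooth range $Q$ with $U\cap Q^-_\alpha=U\cap Q_\alpha^+=U_{a,b,S}$. For $\gamma=2$, this range is fat and convex.*

*Proof.* Fix a smooth function $\varphi$ that equals $1$ on $[0,1]^k$ and is supported in $(-1/2,3/2)^k$. Let
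$$F(x)=a\cdot x+b-\tfrac12+\sum_{j\in S}\varphi(x/m-2j).$$
On $U$ we have $1/2\le|y-F(x)|=O(Y)$, and $y<F(x)$ holds exactly on $U_{a,b,S}$.

Let $\Gamma$ be a large integer constant and $\rho=\Gamma Y$. Define the embedding and the range by
$$(x,y)\mapsto\Big(\Gamma mx,\ y+\sqrt{\rho^2-|\Gamma mx|^2}\Big),\qquad Q=\Big\{(\xi,\omega):|\xi|^2+\Big(\omega-F\big(\tfrac{\xi}{\Gamma m}\big)\Big)^2\le\rho^2\Big\}.$$

After scaling by $1/\rho$, the range $Q$ is the image of the unit ball under the shear $(\xi,\omega)\mapsto(\xi,\omega+F_1(\xi))$, where $F_1(\xi)=F(Y\xi/m)/\rho$. We have $|\nabla F_1|=O(1/\Gamma)$. The part of $\nabla F_1$ that comes from the bumps has size $O(1/(\Gamma m^2))$ and Lipschitz constant $O(G/(\Gamma m^2))$. Its $(\gamma-1)$-Hölder seminorm is therefore $O(G^{\gamma-1}/(\Gamma m^2))=O(1/\Gamma)$.

A ball satisfies both definitions in Section 2.2 with constant $2<L$. So for large $\Gamma$, the range $Q$ is $\gamma$-smooth and contains a ball of radius $w/L$. When $\gamma=2$, its principal curvatures are close to those of the ball, so it is also convex.

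The embedded points have $|\Gamma mx|\le\rho/2$, and their vertical offset from the upper boundary of $Q$ is $y-F(x)$. For large $\Gamma$, each is thus on the correct side of $\partial Q$, at distance at least $1/4$ from it. Scale everything by $8$ and round the last coordinate of each point. All these distances now exceed $1$. For small $c_0$ we have $\alpha w\le1$, and after a translation the points fit in $[u]^d$. ■

We take $m$ as large as Lemma B.1 allows. Then $m=\Theta(\alpha^{-(\gamma-1)/(2\gamma)})$ and $G=\Theta(\alpha^{-1/\gamma})$, so
$$G^km^{k/2}=\Theta(\alpha^{-\theta}).$$
For $z\in\mathbb R^U$ and $\bar b\in\mathbb Z_Y$, define
$$(Az)(j,a,\bar b)=\sum_{x\in I_j}z\big(x,(a\cdot x+\bar b)\bmod Y\big).$$
The matrix $A$ has $G^k(2M+1)^kY\le(3K)^kn_0$ rows.

**Lemma B.2.** *There is an orthogonal projection $\Pi$ on $\mathbb R^U$, with kernel of dimension at most $5n_0/K$, such that $\|Az\|_2^2\ge(M/2)^k\|\Pi z\|_2^2$ for all $z$.*

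*Proof.* Apply the unitary Fourier transform over $\mathbb Z_Y$ in the last coordinate. This gives
$$\|Az\|_2^2=\sum_{j}\sum_{\tau\in\mathbb Z_Y}\sum_a\Big|\sum_{x\in I_j}\hat z(x,\tau)e^{2\pi i\tau a\cdot x/Y}\Big|^2.$$
Write $\|t\|$ for the distance from $t$ to $\mathbb Z$. Call $\tau$ *bad* if $\|\tau l/Y\|<2/M$ for some integer $1\le l<m$. Since $Y$ is prime, at most $m(4Y/M+1)\le5Y/K$ frequencies are bad. They form a symmetric set, and we let $\Pi$ remove them.

For any other $\tau$, the numbers $\tau l/Y$, taken over $m$ consecutive integers $l$, are $(2/M)$-separated modulo $1$. The Fejér kernel $\sum_{|a|\le M}(1-|a|/M)e^{2\pi iat}$ equals $M$ at $t=0$, and elsewhere lies between $0$ and $1/(4M\|t\|^2)$. So the weighted Gram matrix in one coordinate has diagonal entries $M$ and off-diagonal row sums at most
$$2\sum_{l\ge1}\frac M{16l^2}<\frac M2.$$
Its eigenvalues are therefore at least $M/2$. The weights are at most $1$, so taking the tensor product over the $k$ coordinates proves the lemma. ■

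Let $t=\lfloor1/\varepsilon\rfloor$. For $Z\in\{0,1\}^U$, let $P_Z$ contain $t$ copies of each point where $Z$ equals $1$. Suppose for a contradiction that $\kappa\le c\,tG^km^{k/2}$, where $c>0$ is sufficiently small in terms of $K$.

We first show that any fixed list of answers has error at most $\kappa$ for at most $2^{n_0/20}$ of the datasets $P_Z$. Let $z=Z-Z'$ be the difference of two such vectors. By Lemma B.1, $|z(U_{a,b,S})|\le2\kappa/t$ for all $a,b,S$.

For fixed $(a,b)$, let $z_j$ be the sum of $z$ over the points of column $j$ with $y=a\cdot x+b$. Comparing $S=\{j:z_j>0\}$ with $S=\{j:z_j<0\}$ gives $\sum_j|z_j|\le4\kappa/t$. Since $-Y<y-a\cdot x<2Y$, each residue $\bar b$ corresponds to at most three values of $b$. Hence
$$\|Az\|_1\le12(2M+1)^kY\kappa/t\le12c\,(3K)^kn_0m^{k/2}.$$

Let $W$ index the $\lceil n_0/K\rceil$ entries of $Az$ that are largest in absolute value. The remaining entries have Euclidean norm at most $\|Az\|_1\sqrt{K/n_0}$. By Lemma B.2, there is a fixed linear map $\Psi$ with $\Psi A=\Pi$ and $\|\Psi\|\le(M/2)^{-k/2}$. For small $c$, the vector $z=(z-\Pi z)+\Psi Az$ therefore lies within $\sqrt{n_0}/K$ of the subspace $\ker\Pi+\Psi(\mathbb R^W)$. This subspace has dimension at most $7n_0/K$.

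We now count the vectors $z\in\{-1,0,1\}^U$ with this property.

- There are $2^{O(n_0\log K/K)}$ choices of $W$.
- In each subspace, the ball of radius $\sqrt{n_0}$ has a $(\sqrt{n_0}/K)$-net of size at most $(3K)^{7n_0/K}$.
- Two vectors within $2\sqrt{n_0}/K$ of the same net point differ in at most $16n_0/K^2$ coordinates.

The total is $2^{O(n_0\log K/K)}$, where the hidden constant depends only on $d$. For large $K$ this is at most $2^{n_0/20}$, as claimed.

Now let $Z$ be uniformly random, and let $\mathcal O$ be the list of answers computed from $P_Z$. With probability at least $2/3$, the vector $Z$ is one of at most $2^{n_0/20}$ candidates determined by $\mathcal O$. By Fano's inequality, the mutual information in bits satisfies
$$I(Z;\mathcal O)\ge n_0-\Big(1+\frac{n_0}3+\frac23\cdot\frac{n_0}{20}\Big)=\frac{19}{30}n_0-1.$$

On the other hand, adding one point changes the distribution of $\mathcal O$ by at most $(e^\varepsilon-1+2\delta)/(e^\varepsilon+1)\le\varepsilon/2+\delta$ in total variation. Flipping one bit of $Z$ thus changes it by at most $t(\varepsilon/2+\delta)\le3/5$. The information that an output carries about a uniform bit is at most the total variation distance between its two conditional distributions. Since the bits of $Z$ are independent,
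$$I(Z;\mathcal O)\le\sum_{p\in U}I(Z_p;\mathcal O\mid Z_{U\setminus\{p\}})\le\frac35n_0.$$
This is a contradiction for $n_0>30$. Hence $\kappa>c\,tG^km^{k/2}=\Omega(\varepsilon^{-1}\alpha^{-\theta})$. □
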